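# A product formula for the back-off rates of CSMA/CA networks with weakly overlapping shared resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the ideal CSMA/CA model, each achievable throughput vector is produced by exactly one vector of back-off rates. These rates are known in closed form for chordal conflict graphs, but chordality is usually lost once a network has several channels or its nodes share radios. We study a product formula for such networks, in which every constraint contributes the factor that it would contribute in isolation.

Let each node be subject to at most $k$ constraints. These are matroids of rank at most $r$, such as pools of radios, with at most one exception per node. The exception may be a line network, or any claw-free chordal graph, in which nodes that share a further constraint are in conflict. Suppose that the targets use at most a fraction $1-\delta$ of the capacity of each constraint, and that two constraints never share more than $\eta$ of target throughput. If $\eta$ is small in terms of $k$, $r$ and $\delta$, we prove that the formula gives the back-off rate of *every* node up to a factor $1+O(\eta)$ and that the relaxation time is bounded, uniformly in the network size. We also show that the formula can fail when nodes lie in two line networks, and that it fails for any non-matroid constraint that is superposed sufficiently often.

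## I. Introduction

A node in a CSMA/CA network waits for a random back-off time and transmits only if the ongoing transmissions leave room for it. In the *ideal* model [1], [2], sensing takes no time and nodes always have packets to send. The stationary distribution then has a product form, and each achievable throughput vector $\theta$ corresponds to a unique vector $\nu(\theta)$ of back-off rates [3]. The design problem is to find $\nu(\theta)$, preferably from local information.

Van Houdt [4] solved this problem for chordal conflict graphs, with a formula that is local and valid in the whole capacity region. For other graphs, the Bethe, local chordal and clique approximations have been proposed and compared numerically [4]–[7]. The general problem is computationally hard [8]. The natural question is therefore for which non-chordal networks a local formula remains correct up to capacity.

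Many networks are non-chordal because they combine several simple constraints. A link may need a transmitter, a receiver and a free channel, and each requirement on its own is easy to handle. Let $\nu^{(c)}_i(\theta)$ be the rate that node $i$ would need if constraint $c$ were the only one. Treating the constraints as independent suggests the rates

$$\hat\nu_i(\theta)=\theta_i\prod_{c\ni i}\frac{\nu_i^{(c)}(\theta)}{\theta_i}. \tag{1}$$

Our main result, Theorem 4, justifies (1) at any load below capacity when the overlaps are small. It covers networks in which each node is subject to boundedly many matroid constraints of bounded rank and to at most one line network, of any length, in which nodes that share a further constraint conflict. If two constraints never share more than a sufficiently small target throughput $\eta$, then $\nu_i(\theta)=(1+O(\eta))\hat\nu_i(\theta)$ for every node. No symmetry, randomness or absence of short cycles is assumed. Theorem 5 shows that neither a second line network per node nor repeated use of another type of constraint can be allowed.

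The difficulty is that influences need not die out at these loads. Even with three unit resources per node, an arbitrarily small relative change in all the rates can change the throughput of some node by a fixed percentage (Section V; see also [9]). We therefore do not compare the network with a tree. We use a spectral gap, obtained by the method of [10], [11], to show that distinct constraints are nearly independent, whatever their loads are. Since the loads are prescribed, this suffices to determine the rates. Chordality lets us carry the argument through line networks of unbounded length.

The guarantee for every node concerns the rates. If the rates (1) are used without correction, the throughputs are guaranteed to be accurate only on average.

Section II describes the model and Section III presents two special cases. Section IV proves the main result, and Section V considers the throughputs obtained from (1). Section VI contains the converse. Related work and conclusions follow in Sections VII and VIII.

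## II. Model description

Let $V=\{1,\dots,n\}$ be the set of nodes. For a vector $y$ and $S\subseteq V$, write $y[S]=\sum_{i\in S}y_i$ and $y^S=\prod_{i\in S}y_i$.

A *constraint* $c$ consists of a set $V_c\subseteq V$ and a family $\Omega_c$ of subsets of $V_c$ that contains all singletons and is closed under taking subsets. We write $c\ni i$ if $i\in V_c$. Every node lies in at least one and at most $k$ constraints, where $k\ge2$. The set of active nodes takes values in

$$\Omega=\{x\subseteq V: x\cap V_c\in\Omega_c\text{ for all }c\}.$$

A node $i\notin x$ is *free for* $c\ni i$ if $(x\cap V_c)+i\in\Omega_c$. It is *free* if it is free for all its constraints. A set is *idle* if it contains no active node.

A free node $i$ becomes active at rate $\nu_i$, and an active node becomes inactive at rate 1. The stationary state $X$ has law $\pi(x)=\nu^x/Z$. We write $X_i$ for the indicator of $i\in X$, so the throughput is $\theta_i=EX_i$. The product form gives

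$$\theta_i=\nu_iP(i\text{ free}),\qquad P(S\text{ idle})\ge\prod_{i\in S}(1+\nu_i)^{-1}\ge e^{-\nu[S]}. \tag{2}$$

Let $\Gamma$ be the interior of the convex hull of the indicator vectors of $\Omega$, and define $\Gamma_c$ likewise. The map $\nu\mapsto\theta$ is a diffeomorphism from the positive orthant onto $\Gamma$, and its Jacobian with respect to $\log\nu$ is the covariance matrix of the $X_i$ [3], [12]. For two rate vectors, Pinsker's inequality gives

$$\sum_i(\theta_i-\theta'_i)\log\frac{\nu_i}{\nu_i'}=D(\pi\|\pi')+D(\pi'\|\pi)\ge4\,d_{TV}(\pi,\pi')^2. \tag{3}$$

Except in Section VI, each constraint is of one of two kinds.

- In a *resource*, $\Omega_c$ is the family of independent sets of a matroid of rank at most $r$. A pool of $r$ radios, which allows any $r$ of its nodes to be active, is an example. A *unit resource* allows one active node.
- In a *cell*, $\Omega_c$ is the family of independent sets of a chordal conflict graph $G_c$.

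We make the following assumption throughout.

**(A)** Two nodes of a cell that have a second constraint in common are adjacent in that cell.

For example, two links that share a station cannot use the same channel simultaneously.

Two nodes are *neighbors* if they share a resource or are adjacent in a cell. Let $\mathcal N_i^+$ consist of $i$ and its neighbors. Whether $i$ is free depends only on $X\cap\mathcal N_i^+$.

A *subnetwork* is obtained by fixing the states of some nodes and discarding the nodes that can then never be free. Its stationary law is the corresponding conditional law of $\pi$. Resources become matroid minors and cells become induced subgraphs, so a subnetwork is again a network of the above kind.

**Spectral gap.** Put $a_i(x)=\nu_i1[i\text{ free in }x]$ and $\nabla_if(x)=f(x+i)-f(x)$. The generator is $L=\sum_iL_i$, where

$$L_if(x)=a_i(x)\nabla_if(x)-1[i\in x]\,\nabla_if(x-i).$$

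By reversibility, $-E[gL_if]=E[a_i\nabla_ig\nabla_if]$. Let $\mathcal E_i(f)=E[a_i(\nabla_if)^2]$ and $\mathcal E=\sum_i\mathcal E_i$. The *gap* is the largest $\lambda$ such that $\lambda\operatorname{Var}f\le\mathcal E(f)$ for all $f$. By the spectral theorem, it is also the largest $\lambda$ such that $\lambda\mathcal E(f)\le E(Lf)^2$ for all $f$. Its inverse is the relaxation time.

**The factors in (1).** If $\theta|_{V_c}\in\Gamma_c$, then $\nu^{(c)}(\theta)$ denotes the rate vector that achieves $\theta|_{V_c}$ under constraint $c$ alone. By (2), every factor in (1) is at least 1. For a unit resource the factor is $1/(1-\theta[V_c])$.

For a cell, order the closed neighborhood of $i$ in $G_c$ as $j_1=i,j_2,\dots,j_m$, in such a way that the set $M_s$ of neighbors of $j_s$ in $G_c$ among $j_1,\dots,j_{s-1}$ is a clique. This is a reversed perfect elimination ordering. By [4, Theorem 4 and Propositions 1 and 2],

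$$\frac{\theta_i}{\nu^{(c)}_i(\theta)}=\prod_{s=1}^m\Big(1-\frac{\theta_{j_s}}{1-\theta[M_s]}\Big), \tag{4}$$

and $\Gamma_c$ consists of the positive vectors whose sum over each clique is below 1.

## III. Some special cases

### A. Unit resources

When all constraints are unit resources, (1) becomes

$$\hat\nu_i(\theta)=\frac{\theta_i}{\prod_{c\ni i}(1-\theta[V_c])}.$$

The conflict graph is the line graph of a hypergraph, and it may have many chordless cycles of length four. Appendix A proves the following bound with explicit constants.

**Theorem 1.** *Suppose that all constraints are unit resources. Let $\theta$ be positive with $\theta[V_c]<1$ for all $c$, and suppose that*

$$\hat\beta:=\max_{c\ne c'}\hat\nu[V_c\cap V_{c'}]\le\frac1{2k^3}.$$

*Then $\theta\in\Gamma$, the gap at $\nu(\theta)$ is at least $3/4$, and $|\log(\nu_i(\theta)/\hat\nu_i(\theta))|\le k^3\hat\beta$ for every $i$.*

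**Remarks.**

1) The hypothesis involves only the explicit rates and can be checked locally.

2) If $\theta[V_c]\le1-\delta$ and $\theta[V_c\cap V_{c'}]\le\eta$ for all $c\neq c'$, then $\hat\beta\le\eta/\delta^k$. As $2k^3\le4^k$, the theorem applies whenever $\delta\ge4\eta^{1/k}$. The load may therefore tend to 1 as the overlaps shrink.

### B. Multi-channel line networks

Let $G$ be the conflict graph of a homogeneous or inhomogeneous line network in the sense of [4]. It is a proper interval graph, and hence chordal and *claw-free*: no node has three pairwise nonadjacent neighbors.

Suppose that there are $q$ channels. Adjacent links cannot use the same channel, and a link uses at most one channel at a time. The nodes are now the pairs $(i,s)$ of a link and a channel. For $q\ge2$, every edge of $G$ creates a chordless 4-cycle. Let $\nu^G$ denote the single-channel rates given by (4).

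**Theorem 2.** *For every $\delta\in(0,1)$ there is a constant $C$ such that the following holds for all $q\ge C$ and all line networks $G$. Let the link throughputs satisfy $0<x_i\le1-\delta$, and $x[K]\le(1-\delta)q$ for each clique $K$. Then the targets $\theta_{(i,s)}=x_i/q$ are achievable, and the rate required by $(i,s)$ is within a factor $e^{\pm C/q}$ of*

$$\frac{\nu^G_i(x/q)}{1-x_i}.$$

This is Theorem 4 with one cell per channel, one unit resource per link, and $\eta=1/q$.

## IV. Networks of cells and resources

We now prove that (1) is accurate for general networks of cells and resources. We first bound the gap and deduce that distinct constraints are nearly independent. We then identify the factor contributed by each constraint. A continuity argument completes the proof.

### A. The spectral gap

**Lemma 1.** *Suppose that $\nu[V_c\cap V_{c'}]\le\beta$ for $c\ne c'$, and put $\zeta=\binom k2\beta$. For each cell, let $\gamma_c\in[0,1]$ be a lower bound on the gap of every induced subgraph of $G_c$ with rates $\nu$. If*

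$$\sum_{\text{cells }c\ni i}(1-\gamma_c)\le1-\gamma\quad\text{for all }i, \tag{5}$$

*then every subnetwork has gap at least $\gamma-\zeta$.*

*Proof.* The hypotheses pass to subnetworks, so it suffices to treat the network itself. For $i,j$ free in $x$, let $\kappa_{ij}(x)=1$ if $i=j$ or $x+i+j\notin\Omega$, and let $\kappa_{ij}(x)=0$ otherwise. We use the Bochner identity [13], [14], [11]

$$E[L_if\,L_jf]=1[i=j]\,\mathcal E_i(f)+H_{ij}+E[a_ia_j\kappa_{ij}\nabla_if\nabla_jf], \tag{6}$$

where $H_{ij}=E[a_ia_j(1-\kappa_{ij})(\nabla_i\nabla_jf)^2]\ge0$.

To verify it, write the left side as $-E[a_i\nabla_if\,\nabla_iL_jf]$. For $i=j$, use $\nabla_iL_if=-(1+\nu_i)\nabla_if$. For $i\ne j$,

$$\nabla_iL_jf(x)=\begin{cases}-\nabla_i\nabla_jf(x-j)& j\in x,\\ \nu_j\nabla_i\nabla_jf(x)& j\text{ free},\ \kappa_{ij}=0,\\ -\nu_j\nabla_jf(x)& j\text{ free},\ \kappa_{ij}=1,\end{cases}$$

and it vanishes otherwise. Since $\pi(x+j)=\nu_j\pi(x)$, the first two cases combine into $H_{ij}$. The third gives the last term of (6).

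For free $i,j\in V_c$, define $\kappa^c_{ij}$ in the same way using constraint $c$ only. Set it to 0 for other pairs, and let

$$Q_c=E\sum_{i,j}a_ia_j\kappa^c_{ij}\nabla_if\nabla_jf.$$

Let $m_{ij}$ be the number of constraints containing both $i$ and $j$. As $\kappa_{ij}=\max_c\kappa_{ij}^c$, the difference $\sum_c\kappa^c_{ij}-\kappa_{ij}$ lies between 0 and $(m_{ij}-1)_+$. Moreover,

$$\sum_j\nu_j(m_{ij}-1)_+\le\sum_j\nu_j\binom{m_{ij}}2\le\zeta. \tag{7}$$

Summing (6) and using $2|\nabla_if\nabla_jf|\le(\nabla_if)^2+(\nabla_jf)^2$, we obtain

$$E(Lf)^2\ge(1-\zeta)\mathcal E(f)+\sum_{i,j}H_{ij}+\sum_cQ_c. \tag{8}$$

For a resource, $\kappa^c_{ij}=1$ means that $i$ and $j$ are equal or parallel after contracting $x\cap V_c$. This is an equivalence relation, so $Q_c$ is the expectation of a sum of squares.

For a cell, condition on the state outside $V_c$. By (A), an independent set of $G_c$ meets any other constraint in at most one node. The conditional network is therefore that of an induced subgraph of $G_c$, and $\kappa_{ij}=\kappa^c_{ij}$ on $V_c$. Its gap bound gives $E(\sum_{i\in V_c}L_if)^2\ge\gamma_c\sum_{i\in V_c}\mathcal E_i(f)$. By (6), this reads

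$$\sum_{i,j\in V_c}H_{ij}+Q_c\ge-(1-\gamma_c)\sum_{i\in V_c}\mathcal E_i(f).$$

By (A) again, a pair with $H_{ij}>0$ lies in at most one cell. Summing over the cells and applying (5) and (8) yields $E(Lf)^2\ge(\gamma-\zeta)\mathcal E(f)$. ∎

### B. Approximate independence

In Lemmas 2–5 we assume that every subnetwork has gap at least $\lambda>0$, and that

$$\nu[\mathcal N_i^+]\le\Lambda,\qquad \nu[V_c\cap V_{c'}]\le\beta\quad(c\ne c').$$

Implied constants depend only on $k,r,\Lambda,\lambda$, and $\theta$ denotes the throughput vector under $\nu$.

**Lemma 2.** *Suppose that each node in $S$ has neighbors outside $S$ of total rate at most $b'$, and that each node outside $S$ has neighbors in $S$ of total rate at most $b$. Then every function $f$ of $X\cap S$ satisfies*

$$\operatorname{Var}E[f\mid X\setminus S]\le\lambda^{-2}bb'e^b\operatorname{Var}f.$$

*Proof.* Let $g=E[f\mid X\setminus S]$. A subscript $y$ indicates conditioning on $X\setminus S=y$. For $j\notin S\cup y$ with $y+j\in\Omega$, let $I_j$ indicate that $j$ is free, and put $u_j=\operatorname{Cov}_y(f,I_j)$. Sums over $j$ below range over these nodes.

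The law of $X\cap S$ given $y+j$ is its law given $y$ and $I_j=1$. Hence $\nabla_jg(y)=u_j/E_yI_j$. By (2), $E_yI_j\ge e^{-b}$. Therefore

$$\lambda\operatorname{Var}g\le\mathcal E(g)\le e^bE[U],\qquad U=\sum_j\nu_ju_j^2.$$

With $h=\sum_j\nu_ju_jI_j$, we have $U=\operatorname{Cov}_y(f,h)$. The gap of the conditional network and the Cauchy–Schwarz inequality give

$$\lambda\operatorname{Var}_yh\le\sum_{i\in S}\nu_i\Big(\sum_{j\in\mathcal N_i^+}\nu_j|u_j|\Big)^2\le b'\sum_{i\in S}\nu_i\sum_{j\in\mathcal N_i^+}\nu_ju_j^2\le bb'U.$$

Since $U^2\le\operatorname{Var}_yf\operatorname{Var}_yh$, it follows that $U\le\lambda^{-1}bb'\operatorname{Var}_yf$. Now average over $y$. ∎

**Lemma 3.** *Let $\mathcal A$ and $\mathcal B$ be disjoint sets of at most $kr$ constraints each. If the event $A$ is determined by the nodes of the constraints in $\mathcal A$, and $B$ by those in $\mathcal B$, then*

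$$P(A\cap B)=P(A)P(B)+O(\beta).$$

*Proof.* The nodes common to the two families have total rate $O(\beta)$. Conditioning them to be idle changes each probability by $O(\beta)$, so we may delete them. Let $S$ and $T$ be the remaining, disjoint, node sets of the two families, and let $R$ be the state outside $S\cup T$.

A node outside $S$ lies in no constraint of $\mathcal A$. Its neighbors in $S$ therefore lie in at most $k^2r$ intersections of distinct constraints, and have total rate at most $b=\min(k^2r\beta,\Lambda)$. The same holds for $T$. Now write

$$\operatorname{Cov}(1_A,1_B)=E\operatorname{Cov}(1_A,1_B\mid R)+\operatorname{Cov}\big(P(A\mid R),P(B\mid R)\big).$$

Lemma 2 with $b'=\Lambda$ gives $\operatorname{Var}P(A\mid R)\le\operatorname{Var}P(A\mid X\setminus S)=O(\beta)$, and likewise for $B$. So the second term is $O(\beta)$.

Given $R$, the subnetwork on $S\cup T$ satisfies Lemma 2 with $b'=b$. The conditional variance of $P(A\mid X\setminus S)$ is then $O(\beta^2)$. As $B$ is determined by $X\setminus S$, the first term is also $O(\beta)$. ∎

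### C. The factor contributed by one constraint

**Lemma 4.** *For each cell $c$ and each $i\in V_c$,*

$$P(i\text{ free for }c)=e^{O(\beta)}\,\theta_i/\nu^{(c)}_i(\theta). \tag{9}$$

*Proof.* Use the ordering in (4) and put $S_s=\{j_1,\dots,j_s\}$. We first show that every induced path of $G_c$ with both ends in $S_s$ lies in $S_s$ (compare [15]). For $s=m$, a maximal excursion outside $S_m$, together with its two adjacent path nodes and $i$, would form a chordless cycle of length at least four. The property passes from $S_s$ to $S_{s-1}$, because $M_s$ is a clique and so $j_s$ cannot be an interior node of an induced path in $S_s$.

It follows that $M_s$ separates $j_s$ from $T=S_{s-1}\setminus M_s$ in the whole of $G_c$. Indeed, a shortest path from $j_s$ to $T$ avoiding $M_s$ would be induced. It would lie in $S_s$, and its second node would belong to $M_s$.

Write $j=j_s$, and let $P'$ be the law of the subnetwork in which $M_s$ is idle. In this subnetwork, split $c$ into two cells: the component of $j$ and the remainder. This leaves the state space unchanged and preserves all our hypotheses. The events $\{j\text{ free}\}$ and $\{T\text{ idle}\}$ now depend on disjoint sets of constraints. Lemma 3 and $P'(T\text{ idle})\ge e^{-\Lambda}$ give

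$$p_s:=P(j\in X\mid S_{s-1}\text{ idle})=\nu_jP'(j\text{ free}\mid T\text{ idle})=p_s'+O(\beta\nu_j),$$

where

$$p_s'=\nu_jP'(j\text{ free})=P'(j\in X)=\frac{\theta_j}{1-\theta[M_s]}.$$

Both $p_s$ and $p'_s$ are at most $\Lambda/(1+\Lambda)$, and $\nu[S_m]\le\Lambda$. Hence

$$P(i\text{ free for }c)=\prod_s(1-p_s)=e^{O(\beta)}\prod_s(1-p'_s),$$

and (4) completes the proof. ∎

**Lemma 5.** *Equation (9) also holds for each resource $c$ with $\sum_{j\in V_c}\nu_j^{(c)}(\theta)\le\Lambda$.*

*Proof.* Let $X'$ be the state of the subnetwork in which $V_c$ is idle. For $A\in\Omega_c$, the probability of $X\cap V_c=A$ is proportional to

$$W(A)=\nu^AP(X'\cup A\in\Omega).$$

For $j\in V_c$, put $\tilde\nu_j=\nu_jP(X'+j\in\Omega)$. This lies between $e^{-\Lambda}\nu_j$ and $\nu_j$.

Call $A$ *spread* if no two of its nodes share a constraint other than $c$. For such $A$, the event $X'\cup A\in\Omega$ is the intersection of the events $X'+j\in\Omega$ with $j\in A$. These events depend on disjoint sets of constraints. At most $r-1$ applications of Lemma 3 give $W(A)=\tilde\nu^A+O(\beta\nu^A)$.

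The nodes of $V_c$ that share a second constraint with a given node of $V_c$ have total rate at most $k\beta$, and $\nu[V_c]\le\Lambda$. So the sum of $\nu^A$ over the sets that are not spread is at most $\Lambda k\beta e^\Lambda$. Over those containing $j$, it is at most $\nu_j(1+\Lambda)k\beta e^\Lambda$. Consequently,

$$\sum_A|W(A)-\tilde\nu^A|=O(\beta),\qquad\sum_{A\ni j}|W(A)-\tilde\nu^A|=O(\beta\nu_j).$$

Let $\tilde\mu$ be the product form on $\Omega_c$ with rates $\tilde\nu$, and let $\tilde\theta$ be its throughput vector. Both normalizing constants lie in $[1,e^\Lambda]$. The law of $X\cap V_c$ is therefore within $O(\beta)$ of $\tilde\mu$ in total variation, and $\tilde\theta_j=\theta_j+O(\beta\nu_j)$. Since $\theta_j,\tilde\theta_j\ge e^{-2\Lambda}\nu_j$, we also have $\log(\tilde\theta_j/\theta_j)=O(\beta)$.

Finally, let $\mu$ be the product form with rates $\nu^{(c)}(\theta)$, and put $d=d_{TV}(\tilde\mu,\mu)$. Under either law, each node is free with probability at least $e^{-\Lambda}$. So (2) gives $\log(\tilde\nu_j/\nu_j^{(c)})=O(\beta+d)$. By (3), $4d^2\le O(\beta)(\beta+d)$, and hence $d=O(\beta)$. Thus

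$$P(i\text{ free for }c)=\mu(i\text{ free})+O(\beta)=\theta_i/\nu_i^{(c)}(\theta)+O(\beta).$$

Both probabilities are at least $e^{-\Lambda}$, which gives (9). ∎

### D. The product formula

The preceding lemmas require bounds on the true rates. The next lemma allows us to impose them on the explicit rates instead.

**Lemma 6.** *Let $\theta$ and $w$ be positive vectors and let $\sigma<1$. Suppose that for $0<t\le1$, the conditions $t\theta\in\Gamma$ and $\nu(t\theta)\le w$ imply $\nu(t\theta)\le\sigma w$. Then $\theta\in\Gamma$ and $\nu(\theta)\le w$.*

*Proof.* Let $J$ be the set of $t\in(0,1]$ that satisfy both conditions. It contains all small $t$, since then $t\theta\in\Gamma$ and $\nu_i(t\theta)\le t\theta_i/(1-t\theta[V])$. It is open in $(0,1]$ by the hypothesis and continuity. It is also closed in $(0,1]$: on $J$ we have $t\theta\le\nu(t\theta)\le w$, so along a convergent sequence in $J$ the rates have a positive limit point, which achieves the limiting target. Hence $J=(0,1]$. ∎

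**Theorem 3.** *For all $k,r,\Lambda$ and $\gamma>0$ there is a constant $C$ with the following property. Consider a network of cells and resources satisfying (A). Let $\theta|_{V_c}\in\Gamma_c$ for all $c$, and let $w\ge2\hat\nu(t\theta)$ for $0<t\le1$. Suppose that*

1. *$w[\mathcal N_i^+]\le\Lambda$ for all $i$;*
2. *$w[V_c\cap V_{c'}]\le\beta\le1/C$ for $c\ne c'$;*
3. *(5) holds, where $\gamma_c\in[0,1]$ is a lower bound on the gap of every induced subgraph of $G_c$ at all rates up to $w$.*

*Then $\theta\in\Gamma$, $\nu(\theta)\le w$, and $|\log(\nu_i(\theta)/\hat\nu_i(\theta))|\le C\beta$ for every $i$. The gap is at least $\gamma/2$ at all rates up to $w$.*

*Proof.* If $C\ge k^2/\gamma$ and $\nu\le w$, then Lemma 1 shows that every subnetwork has gap at least $\lambda=\gamma/2$.

Suppose that $t\theta\in\Gamma$ and $\nu=\nu(t\theta)\le w$. Repeated use of Lemma 3 gives

$$P(i\text{ free})=\prod_{c\ni i}P(i\text{ free for }c)+O(\beta),$$

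and each of these probabilities is at least $e^{-\Lambda}$. Since $\nu^{(c)}(t\theta)\le\hat\nu(t\theta)\le w$, Lemmas 4 and 5 apply to all the factors. By (2),

$$|\log(\nu_i(t\theta)/\hat\nu_i(t\theta))|\le C_0\beta$$

for some $C_0=C_0(k,r,\Lambda,\gamma)$. If $C\ge3C_0$, this implies $\nu(t\theta)\le\frac34w$. Lemma 6 then shows that the estimate applies at $t=1$. ∎

For line networks, the first and third conditions can be met at every load below capacity. This follows from two lemmas proved in Appendix B.

**Lemma 7.** *If $c$ is a resource and the positive vector $\theta|_{V_c}$ lies in $(1-\delta)\overline{\Gamma}_c$, then $\nu_i^{(c)}(\theta)\le e^{r/\delta}\theta_i$.*

**Lemma 8.** *A claw-free conflict graph in which each closed neighborhood has total rate at most $\Lambda$, where $\Lambda\ge1$, has gap at least $\frac12(2\Lambda)^{-2e^\Lambda}$.*

**Theorem 4.** *For all $k,r$ and $\delta\in(0,1)$ there is a constant $C$ with the following property. Consider a network of cells and resources satisfying (A), in which the cells are claw-free and each node lies in at most one cell. Let $\theta$ be positive with*

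$$\theta|_{V_c}\in(1-\delta)\overline\Gamma_c\ \text{ for all }c,\qquad\theta[V_c\cap V_{c'}]\le\eta\le1/C\ \text{ for }c\ne c'.$$

*Then $\theta$ is achievable, the relaxation time at $\nu(\theta)$ is at most $C$, and*

$$e^{-C\eta}\,\hat\nu_i(\theta)\le\nu_i(\theta)\le e^{C\eta}\,\hat\nu_i(\theta)\qquad\text{for every node }i.$$

*Proof.* We may assume $r\ge2$. In a claw-free cell, at most two nodes of a closed neighborhood are active at once, so the targets in that neighborhood sum to at most 2. The reciprocal of the $s$-th factor in (4) is at most $1+\theta_{j_s}/\delta$. Hence $\nu_i^{(c)}(\theta)\le e^{2/\delta}\theta_i$.

This bound and Lemma 7 also apply to $t\theta$, so we may take $w=2e^{kr/\delta}\theta$. Since $\theta[\mathcal N_i^+]\le kr$, the first condition of Theorem 3 holds with $\Lambda=2kre^{kr/\delta}$. Each node lies in at most one cell, so the third holds with $\gamma$ equal to the bound in Lemma 8. The second holds with $\beta=2e^{kr/\delta}\eta$ once $\eta$ is small enough. ∎

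**Remarks.**

1) Achievability requires $\theta|_{V_c}\in\Gamma_c$ for all $c$. The load condition therefore holds throughout $(1-\delta)\Gamma$, for any fixed $\delta>0$.

2) A node can evaluate (1) from its own resources, its closed neighborhood in its cell, and the targets of the nodes in these sets.

3) Consider a pool of $r$ radios whose nodes each have a target of at most $\eta$. Its factor is $(1+O(\eta))/(1-B)$, where $B$ is the blocking probability of an Erlang loss system with $r$ servers and carried load $\theta[V_c]$. Indeed, by Lemma 7 the isolated rates are $O(\eta)$ and have a bounded sum $\rho$. Their $j$-th elementary symmetric polynomial is then $\rho^j/j!+O(\eta)$, and the Erlang carried load has a positive derivative in $\rho$.

## V. Using the explicit rates

Let $\hat\theta$ be the throughput vector obtained when the nodes use $\hat\nu(\theta)$.

**Proposition 1.** *Under the hypotheses of Theorem 4, $\sum_i|\hat\theta_i-\theta_i|=O(\eta)\sum_i\theta_i$, with a constant depending only on $k,r,\delta$.*

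*Proof.* Put $\varepsilon_i=\log(\hat\nu_i/\nu_i)=O(\eta)$. For $0\le t\le1$, consider the rates $\nu_ie^{t\varepsilon_i}\le w_i$ and their throughputs $\theta(t)$. The gap bound gives $\operatorname{Var}\sum_iu_iX_i\le(2/\gamma)\sum_iw_iu_i^2$ for every vector $u$. For suitable signs, therefore,

$$\sum_i|\theta_i'(t)|=\operatorname{Cov}\Big(\sum_i\pm X_i,\sum_j\varepsilon_jX_j\Big)=O(\eta)\,w[V].$$

Integrate over $t$ and recall that $w=2e^{kr/\delta}\theta$. ∎

The sum cannot be replaced by a bound on the relative error at each node. The following example uses the unstable tree recursion that also underlies [9].

Arrange unit resources in levels $0,\dots,h$, with a single resource at level 0. Each resource at level $\ell<h$ carries $d\ge100$ nodes, each of which also uses two new resources at level $\ell+1$. Give every node the target $\tau=3/(4d)$. Then $k=3$, all loads are below $0.76$, and $\eta=\tau$. The conflict graph is chordal, and (4) gives $\nu_i=(1-\tau)^2\hat\nu_i$.

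Let $o_\ell$ be the odds that a resource at level $\ell$ is busy in the subnetwork below it. If $i$ is a node that it carries, then $o_\ell=d\nu_i(1+o_{\ell+1})^{-2}$. Under the exact rates, $o_0=3$, $o_h=0$, and $o_\ell=\frac34/(\frac14-\tau)$ for $0<\ell<h$. Under $\hat\nu$, these odds are multiplied by factors $u_\ell$ satisfying

$$u_h=1,\qquad u_\ell=g(u_{\ell+1}),\qquad g(u)=\big(\tfrac14-\tau+\tfrac34u\big)^{-2}.$$

The fixed point of $g$ lies in $(1,1.02)$, and $|g'|>1.2$ on $[0.9,1.1]$. Hence $u_0\notin[0.9,1.1]$ for some $h$. The nodes at the root then receive throughput $4u_0\tau/(1+3u_0)$. This misses their target by more than 2%, however large $d$ is.

## VI. Beyond matroids

We now show that the restriction on the kinds of constraints cannot be dropped. Let $\Omega_0$ be any constraint on $m$ *types*, with achievable region $\Gamma_0$ and rates $\nu^{(0)}(x)$ for $x\in\Gamma_0$.

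For a multiple $d$ of $m$, define the *$k$-fold superposition* of $\Omega_0$ as follows. The nodes are the vectors $z\in\mathbb Z_d^k$, and $z$ has type $z_1-z_2 \bmod m$. Each coordinate hyperplane $\{z:z_a=s\}$ is a constraint. It allows a set of nodes if their types are distinct and form a member of $\Omega_0$.

Given $x\in\Gamma_0$, assign the target $mx_j/d^{k-1}$ to each node of type $j$. Every constraint then carries load $x_j$ of type $j$, and all overlaps are at most $m/d$.

These targets are achievable. Draw $A\in\Omega_0$ with marginals $x$. For each $j\in A$, choose a uniform node $z$ of type $j$ and activate the diagonal $\{z+(s,\dots,s):s\in\mathbb Z_d\}$. This random state is feasible and has the required marginals. The same construction works for a slightly larger multiple of $x$, and the convex hull of $\Omega$ is down-closed, so the target is an interior point.

**Theorem 5.** *For the $k$-fold superposition of $\Omega_0$, let $\varepsilon_d(x)=\max_i|\log(\nu_i/\hat\nu_i)|$.*

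1. *If $\Omega_0$ is a matroid, then $\varepsilon_d(x)=O(1/d)$ as $d\to\infty$, for every $k$ and $x\in\Gamma_0$.*
2. *Otherwise there are $k$, $x,x'\in\Gamma_0$ and $\varepsilon>0$ such that $\max(\varepsilon_d(x),\varepsilon_d(x'))\ge\varepsilon$ for all $d$.*
3. *If $\Omega_0$ consists of the independent sets of a path on five nodes, then $k=2$ suffices in part 2.*

*Proof.* Adding parallel elements preserves matroids, so part 1 follows from Theorem 4.

For a node of type $j$, $\log\hat\nu_i$ equals

$$\psi_j(x)=k\log\nu^{(0)}_j(x)-(k-1)\log x_j$$

up to a term that does not depend on $x$. The nodes of type $j$ have total target $dx_j$. Applying (3) to the true rates therefore gives

$$\langle x-x',\psi(x)-\psi(x')\rangle\ge-(\varepsilon_d(x)+\varepsilon_d(x'))\|x-x'\|_1.$$

The left side does not depend on $d$, so it suffices to make it negative. The Jacobian of $\psi$ is $k\Sigma^{-1}-(k-1)D^{-1}$, where $\Sigma$ is the covariance matrix for $\Omega_0$ and $D=\operatorname{diag}(x)$. We need a point at which this matrix has a negative direction.

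If $\Omega_0$ is not a matroid, the exchange axiom fails for some sets $I,J\in\Omega_0$ with $|I\setminus J|=1$ and $|J\setminus I|=2$ [16, Theorem 39.1]. After relabeling, $I=A+2$ and $J=A+1+3$, while $I+1$ and $I+3$ are not in $\Omega_0$.

Set the rates outside $I\cup J$ to zero and those in $A$ to $s$. As $s\to\infty$,

$$\log Z-|A|\log s\to\log(1+\nu_1+\nu_2+\nu_3+\nu_1\nu_3).$$

Along the line $(1+t,1-4t,1+t)$ the limit is $\log(5+t^2)$, which is not concave. So $\log Z$ is not concave in $\nu$ on the positive orthant. Since

$$\nu_i\nu_j\,\partial_i\partial_j\log Z=(\Sigma-D)_{ij}, \tag{10}$$

there is a point at which $\Sigma\preceq D$ fails. At this point $u^T\Sigma^{-1}u<u^TD^{-1}u$ for some $u$, which is a negative direction for large $k$. This proves part 2.

For the path, (4) gives

$$\nu_j^{(0)}(x)=\frac{x_j(1-x_j)^{\deg j-1}}{\prod_{l\sim j}(1-x_j-x_l)}.$$

Take $x_j=0.48$ and $u_j=(-1)^j$. The denominators are constant in direction $u$. For $k=2$, the quadratic form is therefore $5/0.48-6/0.52<0$. ∎

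In part 3, every constraint is a line network and two constraints share at most one node, so (A) holds. For large $d$, the only hypothesis of Theorem 4 that fails is that each node lies in at most one cell.

## VII. Related work

Formula (1) is a region-based free energy approximation in the sense of [17], with the constraints as regions. Approximations of this kind were developed for CSMA in [5]–[7], and the clique version is exact on chordal graphs [6], [7]. What we add is an error bound for every node, together with the converse in Section VI.

Marbach, Eryilmaz and Ozdaglar [18] analyzed CSMA with many small flows under primary interference, which corresponds to two unit resources per node. For matchings in graphs, Kahn and Kayll [19] bounded the rates and proved approximate independence, and Kahn and Kim [20] found the asymptotic vacancy probability at each vertex of a regular graph. Lee [9] showed that the latter result fails for hypergraphs. Aggregate statistics of hypergraph matchings are studied by entropy methods in [21], [22]. To our knowledge, the estimate for every node in Theorem 1 is new for $k\ge3$.

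In loss networks, small overlaps correspond to the diverse routing regime, and the independence assumption behind (1) is that of the Erlang fixed point [23], [24]. The achievability statement in Theorem 1 is known in asymptotic form through the nibble method [25]. For the size of a matching in a regular linear hypergraph, that method gives a better exponent than our $1/k$ [26].

Identity (6) goes back to [13], [14]. For networks without cells, Lemma 1 is an instance of the criterion of Chen, Chen, Chen, Yin and Zhang [10], who also observed the role of parallel classes in matroids. A Bochner proof of that criterion appears in [11]. Grouping the terms of the squared generator into smaller systems is also used in [27].

Appendix B adapts known techniques. Lemma 7 uses the Jensen argument of Anari, Oveis Gharan and Vinzant [28]. Lemma 8 combines van den Berg's two-copy argument [29] with the localization method of [30], [10]. Jerrum [31] proved rapid mixing for claw-free graphs of bounded degree.

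## VIII. Conclusions

The exact rates of a line network and of matroid resources of bounded rank can be multiplied together when each node lies in boundedly many constraints and the overlaps are small. Under the hypotheses of Theorem 4, the product is accurate for every node at any fixed load below capacity, and the network relaxes in bounded time. In the sense of Theorem 5, matroids are exactly the constraints that can be superposed any number of times.

The constant in Theorem 4 is very large, whereas the bound in Theorem 1 is polynomial in $1/\delta$. We do not know whether a polynomial bound holds in general. Our results also do not cover general two-dimensional interference graphs, whose cliques overlap heavily.

## Appendix A. Proof of Theorem 1

First consider any rates with $\nu[V_c\cap V_{c'}]\le\beta\le k^{-3}$ for $c\ne c'$, so that $\zeta=\binom k2\beta\le1/4$. We claim that any two distinct resources $u,v$ satisfy

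$$|\log\rho|\le k\beta,\qquad\rho=\frac{P(V_u\cup V_v\text{ idle})}{P(V_u\text{ idle})\,P(V_v\text{ idle})}. \tag{11}$$

Until (11) is proved, expectations, variances and $L$ refer to the subnetwork in which $V_u\cup V_v$ is idle. Let $X'$ be its state and $Z'$ its normalizing constant. For $i\in V_u\cup V_v$, let $Y_i$ indicate that $X'+i\in\Omega$.

Let $F_u$, $F_v$ and $F_{uv}$ be the sums of $\nu_iY_i$ over $V_u\setminus V_v$, $V_v\setminus V_u$ and $V_u\cap V_v$, respectively. For $c\ne u,v$, let $F_{u,c}$ be the part of $F_u$ that comes from $V_c$, and define $F_{v,c}$ likewise. Since $F_{u,c}\le\beta$ and $\sum_cF_{u,c}\le(k-1)F_u$,

$$\sum_cF_{u,c}^2\le(k-1)\beta F_u. \tag{12}$$

For a free node $j$ of the subnetwork,

$$\nabla_jF_u=-\sum_{c\ni j}F_{u,c}+e_j,\qquad e_j=\sum_{i\in V_u\setminus V_v}\nu_iY_i(m_{ij}-1)_+.$$

The Cauchy–Schwarz inequality and two applications of (7) give $\sum_j\nu_je_j^2\le\zeta^2F_u$.

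Solve $-Lg=F_u-EF_u$ and put $D_c=\sum_{j\in V_c}a_j\nabla_jg$, summing over the nodes of the subnetwork. For unit resources $Q_c=ED_c^2$, so (8) reads

$$\operatorname{Var}F_u=E(Lg)^2\ge(1-\zeta)\mathcal E(g)+\sum_cED_c^2.$$

On the other hand,

$$\operatorname{Var}F_u=E\sum_ja_j\nabla_jF_u\nabla_jg=-E\sum_cF_{u,c}D_c+E\sum_ja_je_j\nabla_jg.$$

Combining the two by Cauchy–Schwarz yields

$$\operatorname{Var}F_u\le\Big((k-1)\beta+\frac{\zeta^2}{1-\zeta}\Big)EF_u\le\tfrac32(k-1)\beta\,EF_u.$$

The same bound holds for $F_v$.

Sorting the states of the original network by their active nodes in $V_u\cup V_v$ gives

$$Z/Z'=E[(1+F_u)(1+F_v)+F_{uv}-R].$$

Here $R$ is the part of $F_uF_v$ that comes from pairs of nodes sharing a resource. By (12),

$$0\le R\le\sum_cF_{u,c}F_{v,c}\le(k-1)\beta\sqrt{F_uF_v}.$$

The states with $V_u$ idle have total weight $Z'(1+EF_v)$, and those with $V_v$ idle have total weight $Z'(1+EF_u)$. Hence

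$$\rho-1=\frac{\operatorname{Cov}(F_u,F_v)+EF_{uv}-ER}{(1+EF_u)(1+EF_v)}.$$

Using $0\le F_{uv}\le\beta$ and $\sqrt y/(1+y)\le1/2$, we find

$$-\tfrac58(k-1)\beta\le\rho-1\le\beta+\tfrac38(k-1)\beta.$$

As $(k-1)\beta\le1/8$, this proves (11).

For a set $\mathcal A$ of resources, let $\phi(\mathcal A)$ be the logarithm of the probability that all of them are idle. Applying (11) to the subnetwork in which $\mathcal A$ is idle gives, for $u,v\notin\mathcal A$,

$$|\phi(\mathcal A+u+v)-\phi(\mathcal A+u)-\phi(\mathcal A+v)+\phi(\mathcal A)|\le k\beta.$$

Telescoping over the pairs of resources of node $i$ now gives

$$\Big|\log P(i\text{ free})-\sum_{c\ni i}\log P(V_c\text{ idle})\Big|\le\binom k2k\beta\le\frac{k^3\beta}2.$$

Finally, take $w=2\hat\nu(\theta)$ and $\beta=2\hat\beta$. If $t\theta\in\Gamma$ and $\nu(t\theta)\le w$, the last estimate and (2) show that

$$|\log(\nu_i(t\theta)/\hat\nu_i(t\theta))|\le k^3\hat\beta\le\tfrac12.$$

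Since $\hat\nu(t\theta)\le\hat\nu(\theta)$ and $e^{1/2}<2$, Lemma 6 applies, and the estimate holds at $t=1$. The gap bound is Lemma 1 with $\gamma=1$. ∎

## Appendix B. Proofs of Lemmas 7 and 8

*Proof of Lemma 7.* Consider the resource in isolation. By Lemma 1 with $\beta=0$, its gap is at least 1 at all rates. Applied to linear functions, this says that the covariance matrix is at most the diagonal matrix of throughputs. By (10), $\log Z$ is therefore concave on the nonnegative orthant.

Put $\nu=\nu^{(c)}(\theta)$, $T=1/(1-\delta)$ and $A=\sum_i\theta_i\log(\nu_i/\theta_i)$. The total load $m=\theta[V_c]$ is at most $r/T$.

Let $Y$ be a random member of $\Omega_c$ with marginals $T\theta$. The random rates $\nu_i'=\nu_i1[i\in Y]/(T\theta_i)$ have mean $\nu_i$. By Jensen's inequality, and keeping only the term of $Y$ in $Z(\nu')$,

$$\log Z(\nu)\ge E\log Z(\nu')\ge T(A-m\log T).$$

The entropy of $\pi$ is at most the sum of the entropies of its coordinates, and hence at most $\sum_i\theta_i\log(e/\theta_i)$. This gives $\log Z(\nu)\le A+m$. Eliminating $A$, we get

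$$(T-1)\log Z(\nu)\le Tm(1+\log T)\le rT,$$

that is, $Z(\nu)\le e^{r/\delta}$. Every node is free in the empty state, so $\nu_i/\theta_i\le Z(\nu)$. ∎

*Proof of Lemma 8.* We first bound the covariances. Let $X$ and $Y$ be independent stationary states. If $i\in X\triangle Y$, let $\mathcal C$ be its component in the graph induced by $X\triangle Y$. Exchanging $X$ and $Y$ on $\mathcal C$ preserves their joint law. The outcomes with $j\notin\mathcal C$ therefore cancel in

$$\operatorname{Cov}(X_i,X_j)=\tfrac12E[(X_i-Y_i)(X_j-Y_j)].$$

Consequently,

$$\sum_j|\operatorname{Cov}(X_i,X_j)|\le\theta_i\,E\big[\,|\mathcal C|\ \big|\ i\in X\setminus Y\big].$$

Explore $\mathcal C$ from $i$. For each discovered node, reveal the state of the other copy on its neighbors. By (2), given the past, no new node is found with probability at least $e^{-\Lambda}$. As the graph is claw-free, $i$ yields at most two new nodes and every later node yields at most one. The expected size of $\mathcal C$ is thus at most $K=1+2e^\Lambda$.

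It follows that the covariance matrix is at most $K\operatorname{diag}(\theta)$. By Cauchy–Schwarz,

$$\sum_i\operatorname{Cov}(f,X_i)^2/\theta_i\le K\operatorname{Var}f. \tag{13}$$

This also holds on induced subgraphs and at smaller rates.

Give the nodes independent uniform marks in $[0,1]$, and let $R_t$ be the set of active nodes whose mark exceeds $t$. Given $R_t$, the set $X\setminus R_t$ has the product form with rates $t\nu$ on the graph obtained by deleting $R_t$ and its neighbors. Denote its throughputs by $\theta^t$, and put $v(t)=E\operatorname{Var}(f\mid R_t)$. Then $v(1)=\operatorname{Var}f$.

When $t$ decreases by $\epsilon$, node $i$ alone is revealed with probability $\epsilon\theta_i^t/t+O(\epsilon^2)$. The conditional mean of $f$ then changes by $\operatorname{Cov}(f,X_i\mid R_t)/\theta_i^t+O(\epsilon)$. It changes by $O(\epsilon)$ if no node is revealed, and several nodes are revealed with probability $O(\epsilon^2)$. The law of total variance and (13) give

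$$v'(t)=\frac1tE\sum_i\frac{\operatorname{Cov}(f,X_i\mid R_t)^2}{\theta_i^t}\le\frac Kt\,v(t),$$

where the sum is over the remaining nodes. Hence $v(t)\ge t^K\operatorname{Var}f$.

At $t=1/(2\Lambda)$, each closed neighborhood has total rate at most $1/2$. The last terms in (6) then sum to at least $-\frac12\mathcal E$, so every conditional network has gap at least $1/2$. Therefore

$$v(t)\le2E\sum_{i\in X\setminus R_t}(f(X)-f(X-i))^2=2t\,\mathcal E(f).$$

The gap is thus at least $t^{K-1}/2$, as claimed. ∎
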